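# Instance-Optimal Complexity in Non-Convex Decentralized Learning over Arbitrary Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Yuan determined the optimal rate of non-convex decentralized stochastic optimization on the worst time-varying network with a given spectral gap. Their result leaves open what is achievable on any other network, including those that are disconnected in some rounds.

We determine the minimax rate on **every** sequence of directed graphs on $n$ nodes, up to a single factor $O(\log n)$, for every horizon and noise level. No connectivity or stationarity is assumed. The rate is governed by a combinatorial quantity that we call the effective horizon, and it is attained by an algorithm that does not know the network. As an application, consider undirected networks with spectral gap $1/\chi$ in which at most $\kappa\ge2$ links change per round. Their optimal network factor is $\min\{n,\chi,\sqrt\chi+\kappa\chi^2/n\}$, up to the same logarithm. A gradient step can therefore be polynomially cheaper than one exchange among all nodes.

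## 1. Introduction

**Decentralized optimization.** In decentralized learning, $n$ nodes minimize the average of their private losses by sampling local gradients and talking to neighbors. We ask how small the gradient of this average can be made in $T$ rounds on a given communication schedule.

**Time-varying communication pattern.** Schedules are often irregular. Devices leave and return, a few nodes may be much harder to reach than the rest, and connectivity may change during training. A uniform bound on the spectral gap records none of this. It is vacuous as soon as one graph in the sequence is disconnected.

**Prior results in theoretical limits.** Worst-case rates over static networks are established in [2, 3, 4]. Bounds for individual static networks, under other cost models, appear in [5, 6]. For time-varying networks, Kovalev et al. [7] settle the deterministic strongly convex case.

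The closest work to ours is that of Huang and Yuan [1]. For each connectivity measure $\beta\le1-1/n$, they construct one graph sequence that forces the error

$$
\Omega\left(\sqrt{\frac{\Delta L\sigma^2}{nT}}+\frac{\Delta L\chi}{T}\right),\qquad \chi:=\frac1{1-\beta}.\tag{1}
$$

Their method MC-DSGT matches (1) up to logarithms.

Later work limits how fast the network moves. Metelev et al. [8, 9] show that the factor $\chi$ persists in the strongly convex case with only two link changes per round, when the adversary may choose $n$. Dvinskikh et al. [10] obtain rates between $\sqrt\chi$ and $\chi$ for slowly varying networks by accelerating consensus. Wang et al. [11] study the limits of stochastic Push-Pull on time-varying digraphs. To our knowledge, these works do not give the minimax rate of a prescribed time-varying sequence.

**Challenges.** The first difficulty is that a diameter cannot be the answer. A remote group of $s$ nodes carries only a fraction $s/n$ of the curvature, so it needs to be consulted only rarely. Groups of different sizes may be remote at different times.

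Second, noise and communication cannot be treated by two separate hard instances, as they are in [1]. They may be the bottleneck in different parts of the schedule. A single function must exploit both and stay synchronized with the schedule despite the oracle's randomness.

Third, an algorithm can neither wait for all nodes nor rely on a fixed leader, since any node may be cut off.

**Main results.**

- We introduce the *effective horizon* $K_B(T)$. It measures how many gradient steps with batch size $B$ a sequence supports. The corresponding rate is
$$
\mathcal R(T):=\inf_{B\in\mathbb N_+}\left\{\frac{\Delta L}{K_B(T)}+\frac{\sigma^2}{nB}\right\}.\tag{2}
$$
- On every sequence, every zero-respecting algorithm has worst-case error $\Omega(\mathcal R(T))$ (Theorem 2). The bound (1) is a special case.
- A new method, QA-SGD, has error $O(\mathcal R(T)\log n)$ on every sequence (Theorem 3). It needs no global averaging at initialization.
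- For every fixed $n$, we obtain the optimal rate when at most $\kappa$ links change per round (Corollary 5).

QA-SGD forwards up to $3n$ vectors per message, whereas MC-DSGT sends one. If the schedule is known in advance, three vectors per link suffice (Proposition 4). The lower bound allows messages of any length.

*Table 1. Comparison of rates, omitting $\Delta$ and $L$. Here $R_\kappa=\min\{n,\chi,\sqrt\chi+\kappa\chi^2/n\}$. Corollary 5 requires a minimum horizon.*

| Bound type | Reference | Networks | Rate |
|---|---|---|---|
| Lower | [1] | one sequence for each $\chi\le n$ | $\Omega(\sigma/\sqrt{nT}+\chi/T)$ |
| Lower | **Theorem 2** | every sequence | $\Omega(\mathcal R(T))$ |
| Lower | **Corollary 5** | worst case with $\kappa$ link changes | $\Omega(\sigma/\sqrt{nT}+R_\kappa/T)$ |
| Upper | MC-DSGT [1] | gap at least $1/\chi$ in every round | $\tilde O(\sigma/\sqrt{nT}+\chi/T)$ |
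| Upper | **Theorem 3** | every sequence | $O(\mathcal R(T)\log n)$ |
| Upper | **Corollary 5** | $\kappa$ link changes | $O(\sigma/\sqrt{nT}+R_\kappa\log n/T)$ |

**Other related works.** Our lower bound builds on zero-chains [12], Bernoulli masking of gradients [13], and the splitting of a chain among machines [14, 1]. General dependency graphs and arbitrary computation speeds are studied in [15] and [16], respectively.

The averaging step of QA-SGD is that of Finito and MISO [17, 18], which [19] uses with delays at a server. The benefit of average rather than maximum delay appears in [20, 21]. Advancing a logical clock after hearing from a quorum is standard in distributed computing; see [22]. Lemma 8 adapts the familiar argument of pruning a graph to an expander [23, 24]. Moving a bottleneck along with the information front is an idea from [8, 9].

## 2. Problem setup

**Problem setup.** For $n\ge2$, we consider
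$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^nf_i(x),
$$
where only node $i$ has access to $f_i$. The initial point is $x^{(0)}=0$.

**Assumptions.** The function and oracle classes are those of [1].

- **Function class.** The class $\mathcal F_L^\Delta$ consists of all tuples $(f_i)$, in any dimension, such that each $\nabla f_i$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$.

- **Gradient oracle class.** An oracle in $\mathcal O_{\sigma^2}$ answers a query $x$ at node $i$ with an unbiased estimate of $\nabla f_i(x)$ of variance at most $\sigma^2$. Different calls use independent randomness.

- **Decentralized communication.** Let $G^0,G^1,\ldots$ be arbitrary directed graphs on $[n]$. In round $t$, each node makes at most one query and then sends messages along its outgoing links in $G^t$. *Time $t$* means the beginning of round $t$. For an interval of rounds $I=[u,v)$, let $\mathcal N_I(S)$ be the set of nodes reachable from $S$ by a walk that, in each round $t\in I$, stays put or follows one link of $G^t$.

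- **Weight matrix class.** Weights are needed only for the applications. The class $\mathcal W_{n,\beta}$ consists of the sequences with
$$
W^t\mathbf 1=\mathbf 1,\qquad \mathbf 1^\top W^t=\mathbf 1^\top,\qquad \|W^t-\mathbf 1\mathbf 1^\top/n\|_2\le\beta<1.
$$
The graph $G^t$ then has a link from $j$ to $i$ exactly when $w^t_{ij}\ne0$. In the subclass $\mathcal W^\kappa_{n,\beta}$, the matrices are symmetric and nonnegative, and at most $\kappa$ pairs $\{i,j\}$ with $i\ne j$ change weight between consecutive rounds.

- **Algorithm class.** Algorithms may be randomized and are *zero-respecting*. A coordinate of node $i$'s query in round $v$ may be nonzero only if it was nonzero in an answer received by some node $j$ in a round $u<v$, with $i\in\mathcal N_{[u,v)}(j)$. The output after $T$ rounds may use any coordinate seen by any node.

This class includes the partial averaging protocol $z_i=\sum_jw^t_{ij}y_j$ of [1]. Conversely, partial averaging with long inputs can carry arbitrary messages. Node $j$ writes $(1,\text{message})$ in the $j$-th of $n$ slots of $y_j$, and the receiver divides that slot by its first entry.

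Our question is the following: *for a given sequence $\{G^t\}$, what is the smallest value of $\mathbb E\|\nabla f(\hat x)\|^2$ that can be guaranteed after $T$ rounds?*

**Notations.** All constants hidden by $O$ and $\Omega$ are absolute. We use $1/0=\infty$ and set
$$
h:=\lceil\log_2n\rceil+1,\qquad\Lambda:=24h.
$$

## 3. Separation and effective horizon

We begin by measuring the size of the groups that an interval keeps apart.

**Definition 1 (Separation).** The separation of an interval $I$ is
$$
s(I):=\max\big\{\min(|S|,|S'|):\ S,S'\subseteq[n],\ \mathcal N_I(S)\cap S'=\emptyset\big\}.
$$

Thus $s(I)=0$ exactly when every node reaches every other node during $I$. Shrinking an interval cannot decrease its separation.

The beginning of a run needs separate treatment, because even one unheard node can have an arbitrarily large gradient. Call $[0,u)$ a *$B$-start-up interval* if some set $X$ of at least $n/2$ nodes satisfies
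$$
\sum_{j=1}^n\frac1{m_j}>\frac nB,\qquad m_j:=\#\{0\le t<u:\ \mathcal N_{[t,u)}(j)\cap X\ne\emptyset\}.\tag{3}
$$
The rounds counted by $m_j$ are $0,\ldots,m_j-1$. Condition (3) says that the numbers of samples deliverable to $X$ have harmonic mean below $B$.

**Definition 2 (Effective horizon).** The price of an interval is
$$
c_B(I):=\begin{cases}1&\text{if }|I|\le B\text{ or }I\text{ is a }B\text{-start-up interval},\\ n/s(I)&\text{otherwise.}\end{cases}
$$
The effective horizon $K_B(T)$ is the minimum total price of a partition of $[0,T)$ into intervals.

The price is the number of gradient steps an adversary must give up to make the interval useless. Clearly $1\le K_B(T)\le\lceil T/B\rceil$, and $K_B(T)$ is nonincreasing in $B$.

For sequences with uniform connectivity, two simpler quantities are useful.

**Definition 3 (Flooding and weighted diameters).**
$$
D:=\sup\{|I|:s(I)\ge1\},\qquad\bar D:=\max\Big\{1,\ \sup_I\frac{s(I)}n|I|\Big\}.
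$$

The next theorem relates these quantities to the spectral gap. Its proof is in Appendix A.

**Theorem 1.** Let $n\ge2$ and $\kappa\ge2$ be integers, let $\beta\in[0,1)$, and put
$$
R_\kappa:=\min\{n,\ \chi,\ \sqrt\chi+\kappa\chi^2/n\}.
$$

1. Every sequence in $\mathcal W_{n,\beta}$ has $D\le\min\{n,\chi\ln n\}$ and $\bar D\le\min\{n,\chi\}$.
2. Every sequence in $\mathcal W^\kappa_{n,\beta}$ has $\bar D=O(R_\kappa)$.
3. Some sequence in $\mathcal W^\kappa_{n,\beta}$ has $K_B(T)=O(1+T/R_\kappa)$ for all $B$ and $T$.
4. If $n\ge9$ and $\chi\ge2112$, some sequence in $\mathcal W^2_{n,\beta}$ splits into intervals of length $\Omega(\min\{n,\chi\})$, each with positive separation.

## 4. Lower Bound

The effective horizon limits every algorithm on every network. The proof is in Appendix B.

**Theorem 2.** Let $n\ge2$, $T\ge1$, $L,\Delta>0$ and $\sigma\ge0$, and let $\{G^t\}$ be any sequence of directed graphs. There are functions in $\mathcal F_L^\Delta$ and oracles in $\mathcal O_{\sigma^2}$ such that the output of every zero-respecting algorithm after $T$ rounds satisfies
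$$
\mathbb E\|\nabla f(\hat x)\|^2=\Omega(\mathcal R(T)).
$$

**Remark.** Suppose that $K_B(T)=O(1+T/R)$ for all $B$. Combining this with $K_B(T)\le\lceil T/B\rceil$ gives
$$
\mathcal R(T)=\Omega\left(\min\left\{\Delta L,\ \sqrt{\frac{\Delta L\sigma^2}{nT}}+\frac{\Delta LR}T\right\}\right).\tag{4}
$$
Taking $\chi\le n$ and $\kappa\ge n$ in Theorem 1(3) recovers (1). The cap at $\Delta L$ is necessary because $\|\nabla f(0)\|^2\le2\Delta L$.

**Remark.** In general the noise and network terms do not simply add. Suppose the graph is complete for $T'$ rounds and has no links afterwards. Then $K_B(T)\le\lceil T'/B\rceil+3$, so the error is $\Omega(\min\{\Delta L,\sqrt{\Delta L\sigma^2/(nT')}\})$ however large $T$ is. The noiseless error on this sequence is $O(\Delta L/T')$.

## 5. Upper Bound

We now describe quorum-averaged SGD (QA-SGD). Nodes publish *reports* $(\lambda,b,x,g,\hat x)$. A report contains a level $\lambda$, a point $x$, the mean $g$ of $b$ local stochastic gradients at $x$, and a candidate output $\hat x$.

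Each node keeps a *table* with the newest report $(\lambda_j,b_j,x_j,g_j,\hat x_j)$ it has seen from each node $j$. An empty entry has $b_j=0$. A table is *initialized* if
$$
\sum_{j=1}^n1/b_j\le2n/B.\tag{5}
$$
An uninitialized table has level $0$. The level of an initialized table is the largest $k\ge1$ such that
$$
\#\{j:\lambda_j<k-r\}\le\frac n{\Lambda r}\qquad\text{for all integers }r\ge1.\tag{6}
$$
This rule lets a group of $s$ nodes lag by about $n/(\Lambda s)$ levels, which mirrors the price $n/s$ in Definition 2.

> **Algorithm 1: QA-SGD at node $i$**
>
> Start with an empty table. Divide time into epochs of $B$ rounds. In round $t=0,\ldots,T-1$:
>
> 1. If an epoch begins, let $k$ be the level of the table. If $t=0$, or if $k$ exceeds the level of node $i$'s last report, set $(x,\hat x)=\mathrm{Next}(\text{table})$ and be active for this epoch. Otherwise be inactive for this epoch.
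> 2. If active, query the oracle at $x$. If, in addition, $t<B$ or this is the epoch's last round, replace entry $i$ by $(k,b,x,g,\hat x)$. Here $b$ and $g$ are the number and mean of this epoch's answers so far.
> 3. Send the table to all out-neighbors. For each $j$, keep the newest report seen.
>
> At time $T$, output the candidate returned by $\mathrm{Next}(\text{table})$.

> **Algorithm 2: Next, for a table of level $k$**
>
> 1. If $k=0$, return $(0,0)$.
> 2. If some entry has level $k$, return the point and candidate of the first such entry.
> 3. Otherwise set
> $$x=\frac1n\sum_{j=1}^n\Big(x_j-\frac1Lg_j\Big).\tag{7}$$
> With probability $1/(k+1)$, set $\hat x=x$. Otherwise take $\hat x$ from the first entry of level $k-1$. Return $(x,\hat x)$.

The proofs for this section are in Appendix C.

**Theorem 3.** Fix any graph sequence and any integers $B,T\ge1$. There is a set of at least $n/2$ nodes, including every node of highest final level, whose outputs satisfy
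$$
\mathbb E\|\nabla f(\hat x)\|^2\le\frac{45\Lambda\,\Delta L}{K_B(T)}+\frac{144\sigma^2}{nB}\tag{8}
$$
for all functions in $\mathcal F_L^\Delta$ and oracles in $\mathcal O_{\sigma^2}$. If $T\ge2D$ and $B=\max\{1,\lceil\sqrt{\sigma^2T/(n\Delta L)}\rceil\}$, then the same nodes satisfy
$$
\mathbb E\|\nabla f(\hat x)\|^2=O\left(\sqrt{\frac{\Delta L\sigma^2}{nT}}+\frac{\Delta L\bar D\log n}T\right).\tag{9}
$$

Theorems 2 and 3 together show that, on every sequence,
$$
\boxed{\ c\,\mathcal R(T)\ \le\ \inf_{\text{algorithms}}\ \sup_{\mathcal F_L^\Delta,\ \mathcal O_{\sigma^2}}\mathbb E\|\nabla f(\hat x)\|^2\ \le\ C\,\mathcal R(T)\log n\ }
$$
for absolute constants $c,C>0$.

The batch size can be chosen without knowing the network. Given a target $\epsilon$, take $B=\max\{1,\lceil\sigma^2/(n\epsilon)\rceil\}$. If $\mathcal R(T)<\epsilon$, then some $B'\ge B$ has $\Delta L/K_{B'}(T)<\epsilon$. Since $K_B(T)\ge K_{B'}(T)$, the bound (8) is $O(\epsilon\log n)$.

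**Proposition 4.** If the graphs are known in advance, the bounds (8) and (9) can be attained with point-to-point messages of at most three vectors in $\mathbb R^d$ per link and round.

## 6. Networks with few link changes

Combining Theorem 1(1)–(3), Theorem 2, (4) and (9) gives an explicit rate.

**Corollary 5.** Let $n\ge2$, $\kappa\ge2$ and $\beta\in[0,1)$. Suppose $T\ge2\min\{n,\chi\ln n\}$ and $T\ge\sigma^2/(n\Delta L)$. Some sequence in $\mathcal W^\kappa_{n,\beta}$ forces the error
$$
\Omega\left(\sqrt{\frac{\Delta L\sigma^2}{nT}}+\frac{\Delta L}T\min\Big\{n,\ \chi,\ \sqrt\chi+\frac{\kappa\chi^2}n\Big\}\right).
$$
On every sequence in this class, QA-SGD attains the same bound with the second term multiplied by $\log n$.

For $\chi\le n$, there are three regimes.

- If $\kappa\le n/\chi^{3/2}$, the network factor is $\sqrt\chi$, as for static networks.
- If $n/\chi^{3/2}\le\kappa\le n/\chi$, it is $\kappa\chi^2/n$.
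- If $\kappa\ge n/\chi$, it is $\chi$, as in (1).

Take $\kappa=2$, $\chi$ large and $n\ge\chi^{3/2}$. On the sequence of Theorem 1(4), only $O(1+T/\chi)$ successive all-to-all exchanges fit into $T$ rounds. QA-SGD nevertheless completes $\Omega(T/(\sqrt\chi\log n))$ gradient steps with $B=1$. The improvement therefore cannot be obtained by running a faster global consensus routine after each step.

## 7. Conclusion

The effective horizon determines the minimax rate of non-convex decentralized stochastic optimization on each time-varying network, within a factor $O(\log n)$. We have not closed this logarithmic gap. We also leave open whether short messages suffice when the schedule is unknown.

## References

[1] X. Huang and K. Yuan. Optimal complexity in non-convex decentralized learning over time-varying networks. arXiv:2211.00533, 2022.

[2] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

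[3] Y. Lu and C. De Sa. Optimal complexity in decentralized training. ICML, 2021.

[4] K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang and P. Pan. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. NeurIPS, 2022.

[5] A. Tyurin and P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. NeurIPS, 2024.

[6] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

[7] D. Kovalev, E. Gasanov, A. Gasnikov and P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. NeurIPS, 2021.

[8] D. Metelev, A. Rogozin, D. Kovalev and A. Gasnikov. Is consensus acceleration possible in decentralized optimization over slowly time-varying networks? ICML, 2023.

[9] D. Metelev, A. Beznosikov, A. Rogozin, A. Gasnikov and A. Proskurnikov. Decentralized optimization over slowly time-varying graphs: algorithms and lower bounds. arXiv:2307.12562, 2023.

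[10] D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin and A. Gasnikov. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824, 2026.

[11] F. Wang, Y. He, S. Alghunaim and K. Yuan. On the limits of stochastic Push-Pull over time-varying digraphs. arXiv:2610.32422, 2026.

[12] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[13] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[14] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[15] B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.

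[16] A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. ICLR, 2025.

[17] A. Defazio, T. Caetano and J. Domke. Finito: a faster, permutable incremental gradient method for big data problems. ICML, 2014.

[18] J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. SIAM Journal on Optimization, 2015.

[19] K. Mishchenko, F. Iutzeler, J. Malick and M.-R. Amini. A delay-tolerant proximal-gradient algorithm for distributed learning. ICML, 2018.

[20] A. Cohen, A. Daniely, Y. Drori, T. Koren and M. Schain. Asynchronous stochastic optimization robust to arbitrary delays. NeurIPS, 2021.

[21] X. Gu, K. Huang, J. Zhang and L. Huang. Fast federated learning in the presence of arbitrary device unavailability. NeurIPS, 2021.

[22] B. Ford. Threshold logical clocks for asynchronous distributed coordination and consensus. arXiv:1907.07010, 2019.

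[23] E. Upfal. Tolerating a linear number of faults in networks of bounded degree. Information and Computation, 1994.

[24] M. Krivelevich. Expanders: how to find them, and what to find in them. Surveys in Combinatorics, 2019.

## Appendix A. Separation and the spectral gap

### A.1 Proof of Theorem 1(1)

Suppose $I$ separates sets $S,S'$, both of size $s=s(I)\ge1$. Let $P$ be the product of the weight matrices over $I$. Then $\mathbf 1_{S'}^\top P\mathbf 1_S=0$ and $\|P-\mathbf 1\mathbf 1^\top/n\|_2\le\beta^{|I|}$. Hence $s^2/n\le\beta^{|I|}s$, which gives
$$
|I|\le\chi\ln(n/s).
$$

Moreover, every nonempty proper subset $S$ satisfies
$$
\mathbf 1_{S^c}^\top W^t\mathbf 1_S=|S|-\mathbf 1_S^\top W^t\mathbf 1_S>0.
$$
Each round therefore adds a node to a reachable set until it is all of $[n]$, so $|I|\le n$. Both claims follow, using $(s/n)\ln(n/s)\le1$. ∎

### A.2 Proof of Theorem 1(2)

Shift time so that a set $S_0$ starts spreading at time $0$, and put $S_t=\mathcal N_{[0,t)}(S_0)$. We claim that, for every integer $\ell\ge1$ with $|S_\ell|\le n/2$,
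$$
\frac{|S_0|}{2\chi}\le\frac{|S_\ell|-|S_0|}{\ell^2}+\kappa(\ell-1).\tag{10}
$$

Let $\phi=\ell^{-1}\sum_{t=0}^{\ell-1}\mathbf 1_{S_t}$. This vector equals $1$ on $S_0$ and is supported on at most $n/2$ nodes. Its squared distance from the constant vectors is thus at least $\|\phi\|^2/2\ge|S_0|/2$. The spectral gap gives
$$
\frac{|S_0|}{2\chi}\le\sum_{i<j}w^0_{ij}(\phi_i-\phi_j)^2.
$$
At most $\kappa(\ell-1)$ links change weight during rounds $0,\ldots,\ell-1$, and each contributes at most $1$. Every other link of $G^0$ is present throughout these rounds. Across it, $\phi$ differs by at most $1/\ell$, and a nonzero difference requires an endpoint in $S_\ell\setminus S_0$. The total weight at any node is at most $1$, so (10) follows.

Now suppose $|S_0|\ge z$ and choose $\ell=\lceil\min\{\sqrt\chi,\ z/(4\kappa\chi)\}\rceil$. By (10), every $\ell$ rounds multiply the size of the reachable set by at least $1+\ell^2/(4\chi)$, until it exceeds $n/2$. The size therefore reaches $2z$, or exceeds $n/2$, within
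$$
\ell\lceil4\chi/\ell^2\rceil\le6\sqrt\chi+16\kappa\chi^2/z
$$
rounds. Summing over $z=s,2s,4s,\ldots$ shows that a set of size $s\le n/2$ reaches more than half the nodes within
$$
Q_s:=6\sqrt\chi\log_2(n/s)+32\kappa\chi^2/s
$$
rounds.

The same argument applies with time reversed, and two sets larger than $n/2$ intersect. An interval with separation $s\ge1$ thus has length at most $2Q_s$. Hence $\bar D=O(\sqrt\chi+\kappa\chi^2/n)$, and part (1) completes the proof. ∎

### A.3 Proof of Theorem 1(3) and (4)

**(Step 1: layered graphs.)** Let $p,m$ be positive integers with $3pm\le n$. Divide the nodes into layers $V_1,\ldots,V_p$ of size $m$, an end group $A$ of size $pm$, and an end group $A'$ containing the rest. Thus $|A'|\ge pm$. Give each layer node its own partner in each end group.

Use the following weights:

- $1/(8|A|)$ on pairs inside $A$, and $1/(8|A'|)$ on pairs inside $A'$;
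- $1/(8m)$ on pairs in the same layer or in consecutive layers;
- $1/8$ on $k_a$ *port links*, which join the first $k_a$ nodes of $V_a$ to their partners in one chosen end group.

The off-diagonal row sums are at most $1/2$. Completing the diagonal gives a symmetric, nonnegative, positive semidefinite stochastic matrix $W$.

For $x\in\mathbb R^n$, put $Q=8\sum_{i<j}w_{ij}(x_i-x_j)^2$. Let $u,u',\mu_a$ be the means of $x$ on $A,A',V_a$. Let $u_a\in\{u,u'\}$ be the mean of the end group chosen for $V_a$.

Let $V$ be the sum, over all layers and end groups, of squared deviations from the group mean. Let $P$ be the sum of squared differences across port links. Then
$$
Q\ge V+P+m\sum_a(\mu_a-\mu_{a+1})^2.
$$
The port links form a matching. Applying the three-term Cauchy–Schwarz inequality along each of them yields
$$
\sum_ak_a(\mu_a-u_a)^2+m\sum_a(\mu_a-\mu_{a+1})^2\le3Q.\tag{11}
$$
We also have
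$$
\sum_i(x_i-u')^2\le Q+pm(u-u')^2+m\sum_a(\mu_a-u')^2.\tag{12}
$$
If the right side of (12) is at most $CQ$ for all $x$, then $W$ has spectral gap at least $1/(8C)$.

**(Step 2: a static sequence.)** Let $p\ge2$. Attach $V_1$ to $A$ and $V_p$ to $A'$, each by $m$ ports, and use no other ports. By (11), every group mean has squared distance at most $6pQ/m$ from $u'$. So (12) is at most $13p^2Q$, and the gap is at least $1/(104p^2)$.

Take $p=\lfloor\min\{n/3,\sqrt{\chi/104}\}\rfloor$ and $m=\lfloor n/(3p)\rfloor$. The end groups have at least $n/6$ nodes each and are at distance $p+1$. Thus $K_B(T)\le6\lceil T/p\rceil$. If this choice gives $p<2$, use $W=\mathbf 1\mathbf 1^\top/n$ and $K_B(T)\le T$ instead. In both cases,
$$
K_B(T)=O\big(1+T/\min\{n,\sqrt\chi\}\big).\tag{13}
$$

**(Step 3: a moving cut.)** Let $p=3r$ and $1\le\ell\le r$. Give every layer $k=\lceil m/\ell^2\rceil$ ports. For a cut position $c\in[r,2r]$, attach the layers $a\le c$ to $A$ and the others to $A'$.

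By (11), there are $a\in(c-\ell,c]$ and $a'\in(c,c+\ell]$ with
$$
(\mu_a-u)^2+(\mu_{a'}-u')^2\le\frac{3Q}{k\ell}\le\frac{3\ell Q}m,\qquad(\mu_a-\mu_{a'})^2\le\frac{6\ell Q}m.
$$
Hence $(u-u')^2\le27\ell Q/m$. The right side of (12) is then at most
$$
Q+3pm(u-u')^2+2m\sum_a(\mu_a-u_a)^2\le(1+81p\ell+6\ell^2)Q\le88p\ell Q.
$$
The gap is therefore at least $1/(2112r\ell)$ for every cut position.

Alternate forward sweeps $c=r,\ldots,2r-1$ with backward sweeps $c=2r,\ldots,r+1$, moving the cut once per round. Exactly $2k$ links change per round. The only links across the cut join $V_c$ to $V_{c+1}$.

By induction over a forward sweep, the nodes reached from $A$ lie in $A\cup V_1\cup\cdots\cup V_c$ at the start of each round. So $A$ does not reach $A'$ during that sweep. Symmetrically, $A'$ does not reach $A$ during a backward sweep. Every sweep has length $r$ and separation at least $pm$.

**(Step 4: parameters.)** Put $Y=\min\{n,\chi,\kappa\chi^2/n\}$ and $r=\lfloor10^{-7}Y\rfloor$. Note that $R_\kappa\le\min\{n,\sqrt\chi\}+Y$.

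If $r<\sqrt\chi$, then $Y=O(\min\{n,\sqrt\chi\})$, and (13) proves part (3).

Otherwise take $m=\lfloor n/(9r)\rfloor$ and $\ell=\lfloor\chi/(2112r)\rfloor$. Then $1\le\ell\le r$, the gap is at least $1/\chi$, and $pm\ge n/6$. Also
$$
\frac m{\ell^2}\le\frac{4224^2}9\cdot\frac{nr}{\chi^2}\le\frac\kappa5\le\Big\lfloor\frac\kappa2\Big\rfloor,
$$
so $2k\le\kappa$. This sequence has $K_B(T)\le6\lceil T/r\rceil$. Choosing it or the static sequence, according to whether $Y$ or $\min\{n,\sqrt\chi\}$ is larger, proves part (3).

For part (4), use Step 3 with $m=\ell=k=1$ and $r=\lfloor\min\{n/9,\chi/2112\}\rfloor$. ∎

## Appendix B. Lower Bound

### B.1 A hard instance for each batch size

Write $K_B=K_B(T)$ and $\ell_0=3300$. Define
$$
\varepsilon_1^2:=\frac{\Delta L}{24\ell_0K_1},\qquad\varepsilon_B^2:=\min\Big\{\frac{\Delta L}{24\ell_0K_B},\ \frac{\sigma^2}{32nB}\Big\}\quad(B\ge2).
$$

**Lemma 6.** For every $B$ with $\varepsilon_B>0$, there is an admissible instance on which every zero-respecting algorithm has $\mathbb E\|\nabla f(\hat x)\|^2\ge\varepsilon_B^2/8$.

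*Proof.* We build a chain whose elements are blocks of coordinates. Each block has its own length scale, determined by the number of nodes that own it. Using many coordinates per block makes the time needed to overcome the noise concentrate, which keeps the chain synchronized with the schedule.

**(Step 1: owners.)** Take a partition $I_1,\ldots,I_P$ of price $K_B$, in temporal order. Assign two sets of owners to $I_p$, using the first applicable case.

- *Short:* if $|I_p|\le B$, set $A_{2p-1}=A_{2p}=[n]$.
- *Start-up:* if $p=1$ and $I_1$ satisfies (3) with the set $X$, set $A_1=[n]$ and $A_2=X$.
- *Separated:* otherwise choose $A_{2p-1}$ and $A_{2p}$ of size $s(I_p)$ with $\mathcal N_{I_p}(A_{2p-1})\cap A_{2p}=\emptyset$.

Set $\alpha_q=n/|A_q|$ for $q\le2P$, and $\alpha_{2P+1}=1$. Then
$$
\sum_{q=1}^{2P}\alpha_q\le3K_B.\tag{14}
$$

**(Step 2: functions.)** Let $M=\lceil8\ln(2P)\rceil$ and $x=(x_1,\ldots,x_{2P})$, with $x_q\in\mathbb R^M$. We use the norm $\|x\|^2=M^{-1}\sum_{q,l}x_{q,l}^2$ and take gradients in the corresponding inner product. The map $x\mapsto x/\sqrt M$ is a support-preserving isometry onto Euclidean space, so this loses no generality.

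For a scalar function $\varphi$ and $z\in\mathbb R^M$, write $\bar\varphi(z)=M^{-1}\sum_l\varphi(z_l)$. Its gradient is $(\varphi'(z_l))_l$. Bounds on $|\varphi'|$ and on its Lipschitz constant therefore pass to $\nabla\bar\varphi$.

Let $\psi(u)$ equal $0$ for $u\le0$, $3u^2-2u^3$ on $[0,1]$, and $1$ for $u\ge1$. Let $\theta(u)=\pi+2\arctan u$. Define $\eta_q$ by
$$
\eta_q(0)=0,\qquad\eta_q'(u)=\max\big\{0,\ \min\{|u|,\ 1,\ \alpha_{q+1}+1-u\}\big\}.
$$
Define gates and chain terms by
$$
\Gamma_1\equiv1,\qquad\Gamma_q(x)=\psi\big(4\bar\psi(x_{q-1}/\alpha_q)-2\big)\quad(q\ge2),
$$
$$
H_q(x)=-\alpha_q\,\Gamma_q(x)\,\bar\theta(x_q/\alpha_q).
$$
Finally, put
$$
F_i=\sum_{q:\,i\in A_q}\alpha_qH_q-\sum_q\bar\eta_q(x_q),\qquad F=\frac1n\sum_iF_i=\sum_qH_q-\sum_q\bar\eta_q(x_q).
$$
Call a block *open* if more than $M/2$ of its coordinates are nonzero. We need four properties.

*(a) Each $F_i$ is $\ell_0$-smooth.* We have $|\psi'|\le3/2$ and $\mathrm{Lip}(\psi')\le6$. Hence $z\mapsto\psi(4\bar\psi(z)-2)$ has gradient norm at most $9$ and is $252$-smooth. Also $0\le\theta\le2\pi$ and $|\theta'|,|\theta''|\le2$. Thus $\alpha_qH_q$ has smoothness constant at most $504\pi+36+2<1622$. Terms of the same parity involve disjoint blocks, and each $\eta_q'$ is $1$-Lipschitz. The total is at most $2\cdot1622+1\le\ell_0$.

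*(b) $F(0)-\inf F\le24K_B$.* We have $F(0)\le0$, $H_q\ge-2\pi\alpha_q$ and $\sup\eta_q=\alpha_{q+1}$. Now apply (14).

*(c) If $x_{2P}=0$, then $\|\nabla F(x)\|^2\ge1/4$.* Let $q$ be the first index with $\bar\psi(x_q/\alpha_{q+1})<3/4$. Then $\Gamma_q(x)=1$, and more than $M/4$ indices $l$ have $x_{q,l}<\alpha_{q+1}$. Every term of $F$ is nonincreasing in every coordinate. For these indices,
$$
-[\nabla F(x)]_{q,l}\ge\theta'(x_{q,l}/\alpha_q)+\eta_q'(x_{q,l})\ge1.
$$
Indeed, the first summand is at least $1$ if $|x_{q,l}|\le1$, and the second equals $1$ otherwise.

*(d) If $x_{q,l}=0$, then*
$$
[\nabla F_i(x)]_{q,l}=-2\alpha_q\,\mathbf 1\{i\in A_q\}\,\Gamma_q(x).\tag{15}
$$
This holds because $\psi'(0)=\eta_q'(0)=0$. For $q\ge2$, the gate $\Gamma_q(x)$ vanishes unless block $q-1$ is open.

If $I_1$ has start-up type, we make one modification, using the counts $m_i$ in (3). If some $m_i=0$, let $\omega$ be the probability vector concentrated on one such node. Otherwise let $\omega_i=m_i^{-1}/\sum_jm_j^{-1}$. Add to $F_i$ the linear term
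$$
2(1-n\omega_i)\,M^{-1}\sum_lx_{1,l}.
$$
These terms sum to zero over $i$, so (a)–(c) are unchanged. For $q=1$, the right side of (15) becomes $-2n\omega_i$.

**(Step 3: oracles.)** Attach independent uniform variables $U_1,\ldots,U_M$ on $[0,1]$ to every node and round. To *mask block $q$ at rate $\rho$* means to multiply the gradient entry $(q,l)$ by $\mathbf 1\{U_l\le\rho\}/\rho$ whenever $x_{q,l}=0$. Masking preserves unbiasedness.

Let $q^*(x)$ be one plus the index of the last open block, with $q^*(x)=1$ if no block is open. The oracle returns $\nabla F_i(x)$ with the following masks.

- If $B\ge2$ and $q^*(x)=2p-1$ for a short interval $I_p$, mask that block at rate $1/(4nB)$.
- If $I_1$ has start-up type and all counts $m_j$ are positive, mask block $1$ at node $i$ at rate $\rho_i=\omega_i/(4m_i)$.

By (15), the first mask contributes variance at most $16nB$. By (3), the second contributes at most
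$$
\frac{4n^2\omega_i^2}{\rho_i}=\frac{16n^2}{\sum_jm_j^{-1}}<16nB.
$$
The total variance is at most $32nB$. For $B=1$, condition (3) forces some $m_i=0$, so the oracle is exact.

For a short interval with $B\ge2$, call an index $l$ *lucky* if $U_l\le1/(4nB)$ at some node in some round of that interval. For a masked start-up interval, call $l$ lucky if $U_l\le\rho_i$ at some node $i$ in a round $t<m_i$.

In either case, the indices are lucky independently, each with probability at most $1/4$. By Hoeffding's inequality, more than $M/2$ are lucky with probability at most $e^{-M/8}$. Thus, with probability at least $1/2$, no interval has more than $M/2$ lucky indices. We work on this event.

**(Step 4: progress.)** Say that an answer *reveals* a coordinate if that coordinate is nonzero in the answer and zero in its query. By the zero-respecting property, every nonzero coordinate of a query can be traced back, along a walk in the network, to an answer that revealed it. By (d), a coordinate of block $q\ge2$ can be revealed only by a node of $A_q$ whose query has block $q-1$ open.

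We prove by induction on $p$ that no coordinate in a block $q\ge2p$ is revealed by the end of $I_p$. At the start of $I_p$, nothing has been revealed in blocks $q\ge2p-1$. It suffices to show that no query from $A_{2p}$ during $I_p$ has block $2p-1$ open. Then block $2p$ stays unrevealed, and hence so do all later blocks.

- *Separated interval.* Only nodes of $A_{2p-1}$ can reveal block $2p-1$, and they do not reach $A_{2p}$ during $I_p$.
- *Short interval with $B=1$.* The interval is one round, and its queries vanish on block $2p-1$.
- *Short interval with $B\ge2$.* Consider the first round of $I_p$ in which some query has block $2p-1$ open. Every earlier answer revealing a coordinate of this block had $q^*=2p-1$, and so was masked. All these coordinates are therefore lucky. There are at most $M/2$ of them, a contradiction.
- *Start-up interval.* A coordinate of block $1$ used in $X$ must have been revealed by a node $i$ with $\omega_i>0$, in a round $t<m_i$. If some count is zero, no such pair exists. Otherwise the coordinate is lucky. In both cases, block $1$ is not open in any query from $X$.

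Taking $p=P$ shows that the output vanishes on block $2P$.

**(Step 5: scaling.)** With $\varepsilon=\varepsilon_B$, set
$$
f_i(x)=\frac{\ell_0\varepsilon^2}L\,F_i\Big(\frac{Lx}{\ell_0\varepsilon}\Big),
$$
and scale the oracles accordingly. By (a), each $f_i$ is $L$-smooth. By (b), the initial gap is at most $24\ell_0K_B\varepsilon^2/L\le\Delta$. The variance is zero for $B=1$ and at most $32nB\varepsilon^2\le\sigma^2$ otherwise. By (c) and Step 4, $\|\nabla f(\hat x)\|^2\ge\varepsilon^2/4$ with probability at least $1/2$. ∎

### B.2 Proof of Theorem 2

Let $B$ be the smallest positive integer with $\sigma^2/(nB)\le\Delta L/K_B$. It exists because $K_B=1$ for $B\ge T$.

If $B=1$, then $\mathcal R(T)\le2\Delta L/K_1=O(\varepsilon_1^2)$. If $B\ge2$, evaluating (2) at $B-1$ gives
$$
\mathcal R(T)\le\frac{2\sigma^2}{n(B-1)}\le\frac{4\sigma^2}{nB}=4\min\Big\{\frac{\sigma^2}{nB},\frac{\Delta L}{K_B}\Big\}=O(\varepsilon_B^2).
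$$
Lemma 6 completes the proof. ∎

## Appendix C. Upper Bound

### C.1 Preliminary

**Bookkeeping.** We use four facts about Algorithm 1.

1. Levels, batch sizes and the identities of the reports in every table depend only on the graphs and $B$.
2. Replacing entries by newer ones cannot lower a table's level. Levels therefore propagate along walks.
3. A table of level $k$ has no entry of higher level. Indeed, whole tables are forwarded, so a table containing a report is entrywise at least as new as the table from which that report was made. Hence, when (7) is used, all entries have level at most $k-1$. By (6) with $r=1$, some entry has level exactly $k-1$.
4. If a node's table has level at least $k\ge1$ at time $v$, its own report has level at least $k$ by time $v+2B$.

**Gradient noise.** For a random vector $Z$, write $|Z|_2=(\mathbb E\|Z\|^2)^{1/2}$. Errors of distinct oracle calls are martingale differences, and hence orthogonal. By fact 1 and (5), every initialized table satisfies
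$$
\Big|\frac1n\sum_j\big(g_j-\nabla f_j(x_j)\big)\Big|_2^2\le\frac{\sigma^2}{n^2}\sum_j\frac1{b_j}\le\frac{2\sigma^2}{nB}=:\nu^2.\tag{16}
$$

### C.2 Proof of Theorem 3

We first show that a high level guarantees a small gradient. We then show that a run ending at a low level yields a cheap partition of time.

**Lemma 7 (Descent).** Any candidate returned by Next at level $K-1$ satisfies
$$
\mathbb E\|\nabla f(\hat x)\|^2\le\frac{9\Delta L}K+\frac{144\sigma^2}{nB}.
$$

*Proof.* The maps $\Phi_j(x)=x-\nabla f_j(x)/L$ are $2$-Lipschitz. Define auxiliary points by
$$
y^0=0,\qquad y^{k+1}=\frac1n\sum_j\Phi_j(x_j^k).
$$
Here $x_j^k$ is the point on which node $j$ reports at level $k$. If it makes no such report, set $x_j^k=y^k$.

Let $\mathcal X_k$ consist of $y^k$ and all points returned by Next at level $k$. Put
$$
d_k=\max_{x\in\mathcal X_k}|x-y^k|_2,\qquad S_k=\max_{x\in\mathcal X_k,\ x'\in\mathcal X_{k+1}}|x'-x|_2,\qquad G_k=|\nabla f(y^k)|_2.
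$$
Then $d_0=0$, and
$$
y^{k+1}=y^k-\frac1L\nabla f(y^k)+e^k,\qquad|e^k|_2\le2d_k.\tag{17}
$$
In particular,
$$
S_k\le d_{k+1}+3d_k+G_k/L.\tag{18}
$$

Every point returned at level $k+1$ is computed by (7), or is a copy of a point so computed. The table used has levels $\lambda_j\le k$. By (6), the fraction of its entries with $\lambda_j\le k-r$ is at most $w_r$, where $w_r=1/(\Lambda r)$ for $r\le n$. For $r>n$ we may take $w_r=0$, since the count is an integer smaller than $1$. Note that $\sum_rw_r\le1/24$.

Since $|x_j^{\lambda_j}-x_j^k|_2\le\sum_{c=\lambda_j}^{k-1}S_c$, inequality (16) gives
$$
d_{k+1}\le2\sum_{r=1}^kw_rS_{k-r}+\nu/L.\tag{19}
$$

Let $\mathbf d$ be the Euclidean norm of $(d_0,\ldots,d_K)$. Let $\mathbf S$ and $\mathbf G$ be the Euclidean norms of $(S_k)_{k<K}$ and $(G_k)_{k<K}$. Young's convolution inequality applied to (19), together with (18), yields
$$
\mathbf d\le\frac{\mathbf S}{12}+\frac{\nu\sqrt K}L,\qquad\mathbf S\le4\mathbf d+\frac{\mathbf G}L.
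$$
Therefore
$$
L\mathbf d\le\frac{\mathbf G}8+\frac32\nu\sqrt K.\tag{20}
$$

Smoothness and (17) give
$$
f(y^{k+1})\le f(y^k)-\frac1{2L}\|\nabla f(y^k)\|^2+\frac L2\|e^k\|^2.
$$
Summing and taking expectations, we get $\mathbf G\le\sqrt{2\Delta L}+2L\mathbf d$. By (20), it follows that $\mathbf G\le\frac43\sqrt{2\Delta L}+4\nu\sqrt K$, and so
$$
\mathbf G+L\mathbf d\le\frac32\sqrt{2\Delta L}+6\nu\sqrt K.
$$

By induction on the level, the candidate is uniform over a list of $K$ points, one from each level $0,\ldots,K-1$. The identities of these points are deterministic, and the selection is independent of the oracle noise. Each $x\in\mathcal X_k$ satisfies $|\nabla f(x)|_2\le G_k+Ld_k$. Hence
$$
\mathbb E\|\nabla f(\hat x)\|^2\le\frac{(\mathbf G+L\mathbf d)^2}K\le\frac{9\Delta L}K+72\nu^2.\qquad∎
$$

Call an interval *connecting* if $s(I)<n/6$. During such an interval, every set of at least $n/6$ nodes reaches more than $5n/6$ nodes. The next lemma passes from large sets to individual nodes.

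**Lemma 8 (A well-connected core).** During $h$ consecutive connecting intervals, more than $5n/6$ nodes each reach more than $5n/6$ nodes. For $2h$ consecutive connecting intervals, there are sets $X,Y$, each larger than $5n/6$, such that every node of $X$ reaches every node of $Y$.

*Proof.* Let the first $h$ intervals be $I_1,\ldots,I_h$. We construct sets $Z_h,\ldots,Z_0$, each smaller than $n/6$. Start with $Z_h=\emptyset$. Given $Z_q$, let $Z_{q-1}$ be a largest set $Z$ such that
$$
|Z|\le n/3,\qquad|\mathcal N_{I_q}(Z)\setminus Z_q|\le2|Z|.
$$
The empty set qualifies. A set with $|Z|\ge n/6$ does not, because then $|\mathcal N_{I_q}(Z)\setminus Z_q|>2n/3$. So $|Z_{q-1}|<n/6$.

Let $S$ be nonempty, disjoint from $Z_{q-1}$, and smaller than $n/6$. Then
$$
|\mathcal N_{I_q}(S)\setminus Z_q|>2|S|,
$$
since otherwise $S\cup Z_{q-1}$ would contradict maximality.

Start from any $i\notin Z_0$, and put $S_0=\{i\}$ and $S_q=\mathcal N_{I_q}(S_{q-1})\setminus Z_q$. The size at least doubles as long as it is below $n/6$. Since $2^{h-1}\ge n$, some $S_q$ with $q\le h-1$ has at least $n/6$ nodes. The next interval takes it to more than $5n/6$ nodes. This proves the first claim, with $X=[n]\setminus Z_0$.

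Separation is unchanged when both time and links are reversed. Applying the first claim to the reversed last $h$ intervals gives a set $Y$ whose members are each reached from more than $5n/6$ nodes. The forward set of a node in $X$ and the backward set of a node in $Y$ intersect at the middle time. ∎

Let $t_k$ be the first time at which at least $n/2$ tables have level at least $k$. Set $t_k=\infty$ if this does not happen by time $T$. Thus $t_0=0$ and $t_1\ge1$.

**Lemma 9 (Slow progress gives a cheap cover).** For every $k\ge0$, the interval $[0,\min\{t_k,T\})$ has a cover of total charge at most $5\Lambda k$, consisting of:

- at most one start-up interval, charged $1$;
- at most $2k$ intervals of length at most $B$, each charged $1$;
- single rounds, each charged $1$;
- other intervals $I$, each charged $n/s(I)$.

*Proof.* We use strong induction. The case $k=0$ is trivial. To prove the claim for $k+1$, put $t=\min\{t_{k+1},T\}-1$.

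Moving backward from time $t$, repeatedly remove the shortest connecting interval that ends at the current time. Do this up to $2h$ times. By minimality, each removed interval is one round followed by a possibly empty interval of separation at least $n/6$. It can therefore be covered at charge at most $7$.

If the process stops early, the remaining initial interval is not connecting and has charge at most $6$. Then all of $[0,t+1)$ is covered at charge at most $14h+1$, and we are done.

Otherwise the removed intervals form $[u,t)$, and $[u,t+1)$ is covered at charge at most $14h+1$. Take $X,Y$ from Lemma 8. Since $t<t_{k+1}$, some $y\in Y$ has a table of level at most $k$ at time $t$. This table is entrywise at least as new as every table in $X$ at time $u$. There are two cases.

*Case 1: the table is not initialized.* Define $m_j$ by (3), using $X$ and $u$. During the first epoch, node $j$ updates its report after every sample. The table of $y$ therefore has $b_j\ge\min\{m_j,B\}$, and
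$$
\frac{2n}B<\sum_j\frac1{b_j}\le\sum_j\frac1{m_j}+\frac nB.
$$
So $[0,u)$ is empty or a start-up interval. The total charge is at most $14h+2$.

*Case 2: the table is initialized.* It violates (6) for level $k+1$. Thus, for some $r\ge1$, the set
$$
J=\{j:\lambda_j\le k-r\}
$$
has more than $n/(\Lambda r)$ elements. In particular $r\le k$. Put $k'=k+1-r$. The induction hypothesis covers $[0,\min\{t_{k'},T\})$. It remains to cover $[t_{k'},u)$ when $t_{k'}<u$.

Let $U$ be the set of nodes of level at least $k'$ at time $t_{k'}$, so that $|U|\ge n/2$. Let $v\in[t_{k'},u]$ be the first time at which $\mathcal N_{[t_{k'},v)}(U)$ contains at least half of $J$. If there is no such time, put $v=u$. The interval $[t_{k'},v-1)$ is then empty or has separation at least $|J|/2$.

Suppose $v+2B<u$. By facts 2 and 4, at least half the nodes of $J$ have made a report of level at least $k'$ by time $v+2B$. None of these nodes reaches $X$ during $[v+2B,u)$, because $y$ would otherwise hold such a report. So this interval also has separation at least $|J|/2$.

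Each of these two intervals has charge at most $2n/|J|<2\Lambda r$. The rest of $[t_{k'},u)$ is covered by one round and two intervals of length at most $B$. The total charge is at most
$$
5\Lambda k'+4\Lambda r+14h+4\le5\Lambda(k'+r)=5\Lambda(k+1).
$$
The number of intervals of the second kind is at most $2k'+2\le2(k+1)$, and no new start-up interval is used. ∎

*Completion of the proof of Theorem 3.* Let $k\ge1$ be the first index with $t_k>T$. At least $n/2$ nodes finish at level at least $k-1$. By Lemma 7, their outputs satisfy
$$
\mathbb E\|\nabla f(\hat x)\|^2\le\frac{9\Delta L}k+\frac{144\sigma^2}{nB}.\tag{21}
$$

Lemma 9 covers $[0,T)$. Keep its start-up interval, if there is one, and shrink or discard the other intervals to obtain a partition. Each remaining interval has price at most its original charge. Thus $K_B(T)\le5\Lambda k$, and (21) gives (8).

For (9), note that a start-up interval has length less than $B+D$. Otherwise every node reaches $X$ from each of the first $B$ rounds, contradicting (3). Each interval of the last two kinds in Lemma 9 has length at most $\bar D$ times its charge. Hence
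$$
T\le D+B+2kB+5\Lambda\bar Dk.
$$
For $T\ge2D$, this gives $1/k\le(6B+10\Lambda\bar D)/T$. Substituting in (21) with the stated value of $B$ proves (9). ∎

### C.3 Proof of Proposition 4

**(Step 1: one point per level.)** Modify Algorithm 1 so that only one pair of a node and a time, called *hub $k$*, computes a point $x^k$ and a candidate of level $k\ge1$. It does so by step 3 of Algorithm 2. Every node forwards the highest-level point and candidate it has received. It works at that level and point, instead of at the level of its table. For now, tables are still forwarded.

Choose the hubs inductively. In the run with hubs $1,\ldots,k$ only, consider all pairs of a node and a time whose table has level $k+1$. Choose as hub $k+1$ a pair from which at least $n/2$ nodes are reached at the earliest time, and call that time $t_{k+1}$. If this is impossible by time $T$, set $t_{k+1}=\infty$ and stop. By fact 1, these choices depend only on the graphs and $B$.

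The new hub's table has entries of level at most $k$, including one of level $k$. For $k\ge1$, hub $k$ therefore reaches hub $k+1$ and strictly precedes it. Adding the new hub changes neither its own table nor those of earlier hubs. So the proof of Lemma 7 applies unchanged.

For the induction step of Lemma 9, use the run with hubs $1,\ldots,k$, and remove $3h$ connecting intervals instead of $2h$. The earliest $2h$ of them give $X$ and $Y$. By Lemma 8, we can choose $y\in Y$ that reaches more than half the nodes during the last $h$ intervals. By the minimality of $t_{k+1}$, its table at the start of those $h$ intervals has level at most $k$.

The two cases of that proof now apply to this table, with $U$ the set reached from hub $k'$ by time $t_{k'}$. The additive charge becomes $21h+4$, which is at most $\Lambda$ because $h\ge2$. Hence (8) and (9) hold for all nodes reached by the last hub, or for all nodes with output $0$ if there is no hub.

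**(Step 2: removing the tables.)** A hub uses its table only through $\sum_j(x_j-g_j/L)$. Whenever a node replaces its own report, let it add the change in $x_j-g_j/L$ to a local accumulator. The previous value of an empty entry counts as zero.

In each round, a node hands its accumulator to the next node, possibly itself, on a walk to the lowest-numbered hub it can still reach. If it can reach no hub, it discards the accumulator. Received accumulators are added together, and each hub collects and empties its own.

The lowest-numbered reachable hub stays the same along such a walk. Every change is therefore delivered exactly once, to the first hub whose table reflects it. The changes from a given node that reach hub $k$ form an initial segment of that node's changes, so they telescope. The total collected by hubs $1,\ldots,k$ is thus $nx^k$.

Hub $1$ recovers $x^1$ from its accumulator. Each later hub recovers $x^k$ from its accumulator and $x^{k-1}$. A message consists of one point, one candidate and at most one accumulator. ∎
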